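# Exact Integrality Gaps for Max-2SAT with Cardinality Constraint and for Maximum Coverage

Claude

*Autonomous unpublished manuscript*

**Abstract.** In Max-ℓSAT-CC, we want to satisfy a maximum weight of clauses of length at most $\ell$ while setting at most $K$ variables to one. We show that the standard linear program for Max-2SAT-CC has integrality gap exactly $\frac{3K-1}{4K-1}$ for every $K\ge1$. If all literals are positive, the gap is exactly $1-\binom{\ell K-\ell}{K}/\binom{\ell K}{K}$ for all $\ell\ge2$ and $K\ge1$. This sharpens both classical bounds for maximum coverage. The same value holds with negations if $\ell\ge3$ and $K$ exceeds an absolute constant. Finally, for clauses of arbitrary length, no deterministic adaptive priority algorithm beats the greedy ratio $\frac12$ if it sees only the names, weights, and signs of each variable's occurrences.

## 1 Introduction

An instance of Max-SAT-CC consists of clauses with nonnegative weights over variables $x_1,\dots,x_n$ and a budget $K\ge1$. The task is to maximize the weight of the satisfied clauses using at most $K$ ones. Restricting the clause length to at most $\ell$ gives Max-ℓSAT-CC. If, in addition, no variable is negated, we get the maximum coverage problem (MCP) in which each element lies in at most $\ell$ sets.

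Many algorithms for these problems round the linear program of Goemans and Williamson [12], extended by the constraint $\sum_i y_i\le K$. Its *integrality gap* is the infimum, over all instances, of the integral optimum divided by the fractional optimum. This is the best guarantee that any comparison with the fractional optimum can give.

For MCP, the gap is at least $1-(1-1/K)^K$ by Cornuéjols et al. [9] and at least $1-(1-1/\ell)^\ell$ by the pipage rounding of Ageev and Sviridenko [1]. In the other direction, the complete $\ell$-uniform hypergraph on $\ell K$ vertices [1] (see also Filmus et al. [11]) shows that the gap is at most

$$\rho(\ell,K)=1-\frac{\binom{\ell K-\ell}{K}}{\binom{\ell K}{K}}=1-\prod_{j=0}^{K-1}\Bigl(1-\frac1{K-j/\ell}\Bigr)=1-\prod_{j=0}^{\ell-1}\Bigl(1-\frac1{\ell-j/K}\Bigr).\tag{1}$$

For $\ell,K\ge2$, the upper and lower bounds meet only in the limit.

For Max-SAT-CC, Sviridenko [18] achieved the ratio $1-e^{-1}$, which matches Feige's hardness result [10]. Bläser and Manthey [4] improved this to $0.6603$ for Max-2SAT-CC by treating *pure* clauses, whose literals all have the same sign, separately from *mixed* clauses. They also gave a greedy $\frac12$-approximation for arbitrary clause lengths. Hofmeister [14] then rounded the linear program for Max-2SAT-CC with asymptotic ratio $\frac34$. The obstacle in these roundings is that a hard budget creates negative correlation, which helps pure clauses and harms mixed ones (see Byrka et al. [7]).

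Semidefinite programming gives a ratio of about $0.929$ for Max-2SAT-CC [17], and Austrin and Stanković [2] proved numerically matching Unique Games hardness. Our subject is the exact power of the two methods used in [4]. None of our bounds needs a complexity assumption.

### 1.1 New Results

First, the gap for Max-2SAT-CC is exactly $\frac{3K-1}{4K-1}$, that is, $\frac23,\frac57,\frac8{11},\dots$ (Theorem 1). Hence the linear program can always be rounded with ratio $\frac23$, without enumerating assignments, and no budget admits the ratio $\frac34$.

Second, the gap for MCP is exactly $\rho(\ell,K)$ for all $\ell\ge2$ and $K\ge1$ (Theorem 2). By (1), this strictly improves both [1] and [9] whenever $K\ge2$. For $\ell=K=3$, the guarantee rises from $\frac{19}{27}\approx0.704$ to $\frac{16}{21}\approx0.762$.

Third, there is an absolute constant $K_0$ such that the gap for Max-ℓSAT-CC is also $\rho(\ell,K)$ for all $\ell\ge3$ and $K\ge K_0$ (Theorem 3). Thus, for large budgets, two is the only clause length at which negations change the gap:

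| | positive literals only | arbitrary literals |
|---|---|---|
| $\ell=2$ | $\frac{3K-1}{4K-2}$ | $\frac{3K-1}{4K-1}$ |
| $\ell\ge3$ | $\rho(\ell,K)$ | $\rho(\ell,K)$ if $K\ge K_0$ |

Each value is attained in expectation by a polynomial-time rounding procedure.

Fourth, the greedy algorithm of [4] is optimal, for every $K$, among deterministic adaptive priority algorithms that see only clause names, clause weights, and the variable's own signs. If clause lengths are visible as well, but the size of the instance is not, the ratio is at most $\frac{\sqrt5-1}{2}<1-e^{-1}$ already for $K=1$ (Theorem 4).

## 2 The Integrality Gap for Max-2SAT-CC

We assume that no variable occurs twice in a clause. For $y\in[0,1]^n$, the literal $x_i$ has *value* $y_i$, and $\overline{x_i}$ has value $1-y_i$. For a clause $c$ of weight $w_c$, let $z_c$ be the minimum of $1$ and the sum of the values of its literals. The relaxation is

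$$\text{maximize }\sum_c w_cz_c\quad\text{subject to}\quad\sum_i y_i\le K,\quad y\in[0,1]^n .$$

The variant in [4] requires $\sum_i y_i$ to be an integer. Our worst-case examples have this property, so all our gaps apply to that variant too. We write $y(T)=\sum_{i\in T}y_i$.

In this section, clauses have length at most two, and

$$\omega=\frac1{4K-1},\qquad\beta=K\omega\le\frac13,\qquad\alpha=1-\beta=\frac{3K-1}{4K-1}.$$

We will satisfy every clause $c$ with probability at least $\alpha z_c$. We start from a variant of the well-known half-integrality of the unconstrained relaxation (cf. [13]).

**Lemma 1.** *In polynomial time, we can find an optimum solution $y$ that is half-integral, or that satisfies $\sum_i y_i=K$ and has all entries in $\{0,\gamma,\frac12,1-\gamma,1\}$ for some $\gamma\in(0,\frac12)$.*

*Proof.* Take any optimum solution, and let $\eta_1<\dots<\eta_r$ be the distinct numbers $|y_i-\frac12|$ in $(0,\frac12)$. Let them vary over the simplex $0\le\eta_1\le\dots\le\eta_r\le\frac12$, keeping each $y_i$ on its side of $\frac12$. The literal values of a clause sum to at most one throughout the simplex, or to at least one throughout it. Hence the objective is affine on the simplex.

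The budget adds one linear inequality. So the maximum is attained at a vertex of the simplex, or on an edge with the budget tight. At a vertex, all $\eta_j$ lie in $\{0,\frac12\}$. On an edge, they take at most one further value. □

### 2.1 Rounding Procedure 1

We generate $2K$ random *bits*. With probability $\omega$, all of them are zero. Otherwise, a uniformly random set of exactly $K$ bits is one. Let $P(\cdot)$ be the probability that given distinct bits show a given pattern. Direct computation with $1-\omega=(4K-2)\omega$ gives

$$\begin{aligned}
P(0)&=2\beta,&P(1)&=2\beta-\omega,\\
P(00)=P(01)&=\beta,&P(11)&=\beta-\omega,\\
P(000)=P(001)=P(011)&=\beta/2,&P(111)&=\beta/2-\omega,\\
P(0000)=P(0011)&=\psi+\omega,&P(1111)&=\psi,
\end{aligned}\tag{2}$$

where the last two lines are for $K\ge2$ and $\psi=\omega\frac{(K-2)(K-3)}{4K-6}$. In particular, every pattern on $r\le3$ bits has probability at most $4\beta\cdot2^{-r}$.

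Each variable is computed by one of four *gates*. The gate Zero is constant, Bit copies one bit, and And and Or take the conjunction and the disjunction of two bits.

Call $x_i$ *low* if $y_i=\gamma$ and *high* if $y_i=1-\gamma$. Let $a$ and $b$ be the numbers of low and high variables, and put $d=|a-b|$ and $\lambda=2\gamma$. Since $\sum_i y_i=K$, the number $\lambda d$ is an integer. Define

$$\xi=1-\lambda\quad\text{if }a\le b,\qquad\qquad\xi=\frac{2(1-\lambda)}{2-\lambda}\quad\text{if }a>b .$$

The procedure is shown in Figure 1. For half-integral $y$, Steps 2–4 are omitted.

> **Rounding Procedure 1** $(y,K)$
>
> 1. Give the variables with $y_i=0,\frac12,1$ the gates Zero, Bit, Or, respectively.
> 2. Choose a uniformly random matching of size $\min\{a,b\}$ between the low and the high variables.
> 3. Give Bit to $\lambda d$ of the $d$ unmatched variables, chosen uniformly. Give the others Zero if they are low and Or if they are high.
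> 4. With probability $\xi$, give And to all matched low variables and Or to all matched high variables. Otherwise, give Bit to all matched variables.
> 5. Let each And gate read the same two bits as its partner. Apart from this, let all gates read disjoint bits. Draw the bits and return the outputs.

**Fig. 1.** Rounding for clauses of length at most two

The gates read $2\sum_i y_i\le2K$ bits in total, so there are enough bits. An And gate and its partner together output as many ones as they read. No other gate outputs more ones than it reads. Thus the assignment has at most $K$ ones.

### 2.2 Analysis of the Rounding

Let $\kappa=0$ for $K=1$, $\kappa=\frac15$ for $K=2$, and $\kappa=\frac14$ for $K\ge3$. Then $\beta-\omega\ge\kappa\alpha$. Once the gates are fixed, every literal receives a *credit*:

| gate of $x_i$ | Zero | And | Bit | Or |
|---|---|---|---|---|
| credit of $x_i$ | $0$ | $\kappa$ | $1/2$ | $1$ |
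| credit of $\overline{x_i}$ | $1$ | $1$ | $1/2$ | $\kappa$ |

**Lemma 2.** *For fixed gates, a clause whose credits sum to $s$ is satisfied with probability at least $\alpha\min\{1,s\}$.*

*Proof.* By (2), literals of credit $1$, $\frac12$, and $\kappa$ are true with probability at least $\alpha$, $1-2\beta\ge\alpha/2$, and $\beta-\omega\ge\kappa\alpha$, respectively. Three combinations of credits remain.

For $(\frac12,\frac12)$, the clause fails on one pattern of two bits, hence with probability at most $\beta$.

For $(\kappa,\frac12)$, it fails on three patterns of three bits, and $1-\frac32\beta\ge\frac34\alpha$.

For $(\kappa,\kappa)$, we may assume $K\ge2$. Each literal asks for the pattern $11$ or $00$ on two bits. If they read the same bits, the two events are disjoint. Otherwise we use inclusion–exclusion and the last line of (2). In all cases, the clause holds with probability at least $2(\beta-\omega)-\psi$. For $K=2$, this equals $2\kappa\alpha$. For $K\ge3$, we have $2(\beta-\omega)-2\kappa\alpha=\omega\frac{K-3}2\ge\psi$. □

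**Lemma 3.** *The expected credit of every literal is at least its value.*

*Proof.* Only low and high variables need attention. Unless the gate is Bit, the literal of value $1-\gamma$ has credit $1$. So the claim holds if the gate is Bit with probability exactly $\lambda$. This covers unmatched variables, and also matched variables if $a\le b$.

Consider a matched variable for $a>b\ge1$. Since $\xi\ge1-\lambda$, the claim holds for its literal of value $1-\gamma$. The other literal has expected credit $\frac{1-\xi}2+\xi\kappa$, which is at least $\frac\lambda2$ if $\kappa\ge\frac\lambda4$. This condition is clear for $K\ge3$.

We have $K\ge b+\lambda d/2>1$, so only $K=2$ remains. Then the integer $\lambda d$ is at most $2$ and less than $d$. Hence $\lambda\le\frac23<4\kappa$. □

**Lemma 4.** *Rounding Procedure 1 satisfies every clause $c$ with probability at least $\alpha z_c$.*

*Proof.* A literal of value at most $\frac12$ always has credit at most $\frac12$, and a literal of value at least $\frac12$ always has credit at least $\frac12$. So Lemmas 2 and 3 prove the claim if both values are at most $\frac12$ or both are at least $\frac12$. They also prove it if a single literal has value $z_c$. We are left with the values $\gamma$ and $1-\gamma$, and must bound the failure probability by $\beta$.

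*Mixed clauses.* Let $c=x_i\vee\overline{x_j}$. The two variables are both low or both high. By symmetry, $c$ fails with probability $\frac12\Pr(x_i\ne x_j)$. Fix the gates. If one of them is Bit, then $x_i\ne x_j$ on half of the patterns of at most three bits. Otherwise, both gates are in {Zero, And} and each outputs one with probability at most $\beta$, or both are Or and each outputs zero with probability $\beta$. In every case, $\Pr(x_i\ne x_j)\le2\beta$.

*Pure clauses.* Now one variable is low and the other is high. By (2), we have the following upper bounds.

| gates (low, high) | (Zero, Bit) | (And, Bit) | (Bit, Or) | all others |
|---|---|---|---|---|
| Pr(both are zero) | $2\beta$ | $3\beta/2$ | $\beta/2$ | $\beta$ |
| Pr(both are one) | $0$ | $\beta/2$ | $3\beta/2$ | $\beta$ |

The variable from the larger class is unmatched with probability $\sigma=d/\max\{a,b\}$.

If $a\le b$, then (Zero, Bit) does not occur. The pairs (And, Bit) and (Bit, Or) have probabilities $\xi\sigma\lambda$ and $(1-\xi)\sigma(1-\lambda)$, which are equal.

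If $a>b$, then (And, Bit) does not occur. The pair (Bit, Or) has probability $\xi\sigma\lambda$, which is twice the probability $(1-\xi)\sigma(1-\lambda)$ of (Zero, Bit).

In both cases, each row of the table averages to $\beta$. □

**Theorem 1.** *For every $K\ge1$, the integrality gap for* Max-2SAT-CC *with budget $K$ is $\frac{3K-1}{4K-1}$.*

*Proof.* By Lemma 4, the gap is at least $\alpha$. For the converse, take $2K$ variables. Give $x_i\vee\overline{x_j}$ weight $3K-1$ for all $i\ne j$, and give $x_i\vee x_j$ weight $2K$ for all $i<j$. The vector $y=(\frac12,\dots,\frac12)$ collects the total weight $W=2K(2K-1)(4K-1)$. An assignment with $k\le K$ ones violates weight

$$(3K-1)k(2K-k)+2K\binom{2K-k}{2}=(2K-1)\bigl(2K^2+k(K-k)\bigr)\ge\beta W.\qquad\square$$

## 3 The Integrality Gap for Maximum Coverage

Now let all literals be positive and $\ell\ge2$. We choose the ones sequentially. The state consists of the number $k$ of remaining choices and the sum $B$ of $y_i$ over the variables not yet chosen. Define

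$$R_k(B)=\prod_{j=0}^{k-1}\Bigl(1-\frac1{u_j}\Bigr),\qquad u_j=B-\frac j\ell .$$

Then $R_0=1$ and $R_K(K)=1-\rho(\ell,K)$.

Fix $\theta\in[\frac12+\frac1\ell,1]$ and assume that $y_i\le\theta$ for all $i$. This section needs only $\theta=1$, while Section 4 uses $\theta=\frac56$. Call $(k,B)$ *admissible* if $k=0$ or $B\ge1+\theta(k-1)$. If $(k,B)$ is admissible and $k\ge1$, then so is $(k-1,B-t)$ for all $t\in[0,\theta]$.

**Lemma 5.** *On the admissible range of $B$, the function $R_k(B)$ takes values in $[0,1]$ and is nondecreasing and concave. Furthermore, $B(1-R_k(B))$ is nondecreasing.*

*Proof.* This is clear for $k\le1$. For $k\ge2$, we have $u_j\ge1+(\theta-\frac1\ell)(k-1)\ge\frac{k+1}2$. So all factors lie in $(0,1)$ and are increasing. With $e_j=1/(u_j(u_j-1))$, we get

$$\frac{R_k''}{R_k}=\Bigl(\sum_j e_j\Bigr)^2-\sum_j(2u_j-1)e_j^2\le\Bigl(\sum_j e_j\Bigr)^2-k\sum_j e_j^2\le0 .$$

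Finally, telescoping gives

$$B(1-R_k(B))=\sum_{j=0}^{k-1}\frac{B}{u_j}\prod_{i<j}\Bigl(1-\frac1{u_i}\Bigr)=\sum_{j=0}^{k-1}\prod_{i<j}\frac{u_i-1}{u_i-1/\ell},$$

and every factor on the right is positive and increasing in $B$. □

### 3.1 Rounding Procedure 2

The procedure in Figure 2 resembles Brewer's method for sampling without replacement [6]. Brewer chooses the drawing probabilities so that prescribed marginals are preserved. We choose them so that a lower bound on the probability of hitting each clause is preserved.

> **Rounding Procedure 2** $(y,k)$
>
> 1. If $k=0$, return $\emptyset$.
> 2. Let $B=\sum_i y_i$, $R=R_k(B)$, and $r(t)=R_{k-1}(B-t)$.
> 3. If some $i$ has $r(y_i)\le R$, choose it. Otherwise, choose $i$ with probability $p_i$ proportional to $y_i/(r(y_i)-R)$.
> 4. Delete coordinate $i$ and recurse with $k-1$. Return the result together with $i$.

**Fig. 2.** Rounding for positive clauses

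### 3.2 Analysis of the Rounding

**Lemma 6.** *Let $(k,B)$ be admissible, and let $S$ be the set returned. Every set $T$ of at most $\ell$ indices satisfies*

$$\Pr(S\cap T\ne\emptyset)\ge(1-R_k(B))\cdot\min\{1,y(T)\}.$$

*Proof.* We use induction on $k$; the case $k=0$ is trivial. Let $z=\min\{1,y(T)\}$. If the first index $i$ lies in $T$, then $T$ is hit. Otherwise, it is hit with probability at least $(1-r(y_i))z$. This settles the case $r(y_i)\le R$.

In the other case, let $Z=\sum_i y_i/(r(y_i)-R)$. Then

$$\begin{aligned}\Pr(S\cap T\neq\emptyset)-(1-R)z&\ge\sum_{i\in T}p_i\bigl(1-z+zr(y_i)\bigr)-z\sum_i p_i\bigl(r(y_i)-R\bigr)\\&=\frac1Z\Bigl(\sum_{i\in T}g(y_i)-zB\Bigr),\end{aligned}$$

where

$$g(t)=t\cdot\frac{1-z+zr(t)}{r(t)-R}=zt+(1-z+zR)\,\frac{t}{r(t)-R}.$$

On $[0,\max_i y_i]$, the function $r-R$ is positive, nonincreasing, and concave by Lemma 5. Its reciprocal is therefore nondecreasing and convex, and so is $g$. Since $g(0)=0$ and $|T|\le\ell$, Jensen's inequality gives

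$$\sum_{i\in T}g(y_i)\ge\ell\, g\bigl(y(T)/\ell\bigr)\ge\ell\, g(z/\ell).$$

It remains to show that $1-z+zr(z/\ell)\ge B\,(r(z/\ell)-R)$. Because $BR=(B-1)\,r(1/\ell)$, this is equivalent to

$$(B-z)\bigl(1-r(z/\ell)\bigr)\ge(B-1)\bigl(1-r(1/\ell)\bigr).$$

The left-hand side is the product of

$$\frac{B-z}{B-z/\ell}\qquad\text{and}\qquad(B-z/\ell)\bigl(1-R_{k-1}(B-z/\ell)\bigr).$$

Both factors are nonnegative and nonincreasing in $z\in[0,1]$, the second by Lemma 5. So the product is smallest at $z=1$. □

**Theorem 2.** *For all $\ell\ge2$ and $K\ge1$, the integrality gap for* Max-ℓSAT-CC *with positive literals and budget $K$ is $\rho(\ell,K)$. A deterministic polynomial-time algorithm attains this ratio.*

*Proof.* Add variables that occur in no clause until $\sum_i y_i=K$, and apply Lemma 6 with $\theta=1$ and $k=B=K$. To avoid randomness, choose in each step an index $i$ that maximizes

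$$\sum_{c\ni x_i}w_c+(1-r(y_i))\sum_{c\not\ni x_i}w_cz_c,$$

where $c$ ranges over the clauses not yet satisfied. By the proof of Lemma 6, the maximum is at least $(1-R)\sum_c w_cz_c$, so the same induction applies.

The matching example is that of [1]. Take all positive clauses of length $\ell$ over $\ell K$ variables. Setting $y_i=1/\ell$ gives $z_c=1$ for all $c$, whereas $K$ ones satisfy exactly a $\rho(\ell,K)$ fraction of the clauses. □

## 4 Longer Clauses with Negations

In this section, $\ell\ge3$ and $\theta=\frac56$. All constants in the $O$-notation are absolute; in particular, they do not depend on $\ell$.

Let $\phi(s)=1-(1-s/\ell)^\ell$. If at most $\ell$ independent literals are true with probabilities summing to at least $s$, then their disjunction holds with probability at least $\phi(s)$ by the AM–GM inequality (as in [12]). The function $\phi$ is concave, and $\phi'(s)\ge\exp\bigl(-s\frac{\ell-1}{\ell-s}\bigr)\ge\frac14$ on $[0,1.1]$. Comparing each factor of the last product in (1) with $1-1/\ell$ gives, for $K\ge2$,

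$$\rho(\ell,K)\le\phi(1)+\sum_{j<\ell}\frac{j}{\ell(\ell K-j)}\le\phi(1)+\frac1K.\tag{3}$$

We will use Lemma 6 for positive clauses with small $y_i$. All other clauses have constant slack under a suitable independent rounding, and Rounding Procedure 2 is close enough to independent to retain it.

### 4.1 Near-Independence

For large $B$ and $k\le\frac65B$, we have $u_j\ge\frac35B$. Replacing $u_j-1$ by $u_{j+1}$ and telescoping yields

$$(\ln R_k)'(B)=\sum_{j<k}\frac1{u_j(u_j-1)}=\frac{k}{B(B-k/\ell)}+O(B^{-2}).\tag{4}$$

**Lemma 7.** *Let $y_i\le\frac12$ for all $i$, and let $(k,B)$ be admissible. For every index set $A$ with $y(A)\le2$, the output $S$ of Rounding Procedure 2 satisfies*

$$\Pr(S\cap A=\emptyset)=\prod_{i\in A}\Bigl(1-\frac kBy_i\Bigr)+O(1/B).$$

*Proof.* We may assume that $B$ is large. By admissibility, $k\le\frac65B$ throughout the run. Each step removes mass at most $\frac12$, so $B$ never drops below $\frac25$ of its initial value.

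Consider a step with current parameters $k\ge1$ and $B$, and put $s=k/B$. For $t\in[0,\frac12]$, (4) gives

$$\frac{r(t)}{r(1/\ell)}=1-\frac{(t-1/\ell)\,s}{B(1-s/\ell)}+O(B^{-2}).$$

Subtracting $R/r(1/\ell)=1-1/B$, we obtain

$$\frac{r(t)-R}{r(1/\ell)}=\frac{1-st}{B(1-s/\ell)}+O(B^{-2}).$$

Since $1-st\ge\frac25$, the index is chosen at random, with

$$p_i=\bigl(1+O(1/B)\bigr)\frac{y_i}{(1-sy_i)Y},\qquad Y=\sum_j\frac{y_j}{1-sy_j}\ge B .$$

After $i$ is chosen, $s$ becomes $s'=s-\frac{1-sy_i}{B-y_i}$. Thus $s'-s=O(1/B)$ and $\mathrm E(s'-s)=-1/Y+O(B^{-2})$.

Suppose that $A$ has not been hit yet, and let $\Phi(s)=\prod_{j\in A}(1-sy_j)$. We have $|\Phi'|\le2$, $|\Phi''|\le4$, and $\sum_{j\in A}p_j=O(1/B)$. Therefore

$$\mathrm E\bigl(\mathbf 1_{i\notin A}\,\Phi(s')\bigr)=\Phi(s)-\frac{\Phi'(s)}Y-\Phi(s)\sum_{j\in A}p_j+O(B^{-2})=\Phi(s)+O(B^{-2}),$$

because $\Phi(s)\sum_{j\in A}p_j=-\Phi'(s)/Y+O(B^{-2})$. The run takes $O(B)$ steps and ends with $s=0$, where $\Phi(0)=1$. Summing the errors proves the lemma. □

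### 4.2 Analysis of the Gap

Let $y$ be a feasible solution. Call $x_i$ *heavy* if $y_i>\frac12$ and *light* otherwise. By adding unused light variables, we may assume that $\sum_i y_i=K$.

For the analysis, we delete literals from each clause as long as the remaining values sum to at least one. This preserves $z_c$ and can only make $c$ harder to satisfy. Afterwards, the values in a clause sum to at most two, and at most two of them are $\frac12$ or more. In particular, the light variables of a clause have total $y$-mass at most two, and at most two of them are negated.

A clause is *plain* if it contains only positive light literals. Let $\delta=\frac1{400}$. In the *reference rounding*, the variables are set to one independently, light ones with probability $y_i$ and heavy ones with probability $y_i-\delta$.

**Lemma 8.** *If $c$ is not plain, the reference rounding satisfies it with probability at least $\phi(1)z_c+\delta/4$.*

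*Proof.* If all values in $c$ are below $\frac12$, then $c$ consists of positive light literals and at least one negative heavy literal. It is satisfied with probability at least $\phi(z_c+\delta)\ge\phi(1)z_c+\delta/4$.

Otherwise, some literal has value $t\in[\frac12,z_c]$. Without the shift by $\delta$, the clause fails with probability at most

$$(1-t)\Bigl(1-\frac{z_c-t}{\ell-1}\Bigr)^{\ell-1}\le\frac12\Bigl(1-\frac{z_c-1/2}{\ell-1}\Bigr)^{\ell-1}=:F(z_c),$$

since the left-hand side is nonincreasing in $t$ on this interval.

The function $1-F(z)-\phi(1)z$ is concave on $[\frac12,1]$. At $z=\frac12$, it is at least $\frac4{27}$. At $z=1$, it equals $\frac8{27}-\frac9{32}$ for $\ell=3$ and is at least $\frac{81}{256}-\frac12e^{-1/2}$ for $\ell\ge4$. All three numbers exceed $\frac1{100}$. The shift harms at most two literals, so it costs at most $2\delta=\frac1{200}$. □

**Theorem 3.** *There is a constant $K_0$ such that, for all $\ell\ge3$ and $K\ge K_0$, the integrality gap for* Max-ℓSAT-CC *with budget $K$ is $\rho(\ell,K)$.*

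*Proof.* By Theorem 2, it suffices to satisfy each clause with probability at least $\rho(\ell,K)z_c$. Let $H$ be the set of heavy variables and $h=|H|$. We first choose a sufficiently small absolute constant $\mu\in(0,\frac1{10}]$, and then a sufficiently large $K_0$.

*Case 1: $h\le\mu K$.* Round the heavy variables as in the reference rounding, and let $X$ be the number of ones obtained. Apply Rounding Procedure 2 to the light variables with $k=K-X$ and $B=K-y(H)$. Both numbers lie in $[K-h,K]$, so $(k,B)$ is admissible.

For plain clauses, by Lemma 6, we need $\mathrm E\,R_k(B)\le R_K(K)$. This is an equality for $h=0$. For $h\ge1$, put $q=\frac\ell{\ell-1}$. Passing from $R_K(K)$ to $R_k(K)$ removes $X$ factors, each with logarithm $-q/K+O(h/K^2)$. By (4), the derivative of $\ln R_k$ on $[B,K]$ is $q/K+O(h/K^2)$. Hence

$$\ln\frac{R_k(B)}{R_K(K)}=\frac{q\,(X-y(H))}K+O\Bigl(\frac{h^2}{K^2}\Bigr).$$

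Since $|X-y(H)|\le h$ and $\mathrm E X=y(H)-\delta h$, we get, for small $\mu$,

$$\frac{\mathrm E\,R_k(B)}{R_K(K)}=1-\frac{q\delta h}K+O\Bigl(\frac{h^2}{K^2}\Bigr)\le1 .$$

Now let $c$ be a clause that is not plain, and fix the heavy variables. Apply Lemma 7 with inclusion–exclusion over the at most two negated light variables of $c$. Up to $O(1/K)$, the light literals all fail with the same probability as under independent rounding with marginals $\frac kBy_i$. Since $k/B=1+O(\mu)$, this probability is within $O(\mu+1/K)$ of its value in the reference rounding. Lemma 8 and (3) give the claim.

*Case 2: $h>\mu K$.* Let $\eta=\mu\delta/2$. Use the reference rounding, but multiply the probabilities of the light variables by $1+\eta$. If more than $K$ ones appear, return the all-zero assignment instead. The number of ones drawn has mean at most $(1-\eta)K$ and variance at most $K$. By Chebyshev's inequality, it reaches $K$ with probability at most $\zeta=1/(\eta^2K)$.

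A clause that is not plain is satisfied with probability at least $\phi(1)z_c+\delta/4-2\eta-\zeta$, and $2\eta\le\delta/10$.

For a plain clause, condition on which of its literals is the first true one. The budget is exceeded only if the unconditioned variables contribute at least $K$ ones, which has probability at most $\zeta$. So the clause is satisfied with probability at least

$$(1-\zeta)\,\phi\bigl((1+\eta)z_c\bigr)\ge(1-\zeta)\bigl(\phi(1)+\eta/4\bigr)z_c .$$

By (3), both bounds suffice for large $K$. □

Since $K_0$ does not depend on $\ell$, the gap for clauses of arbitrary length is exactly $1-(1-1/K)^K$ for all $K\ge K_0$.

## 5 Limits of Greedy Algorithms for Max-SAT-CC

We model greedy algorithms as the *adaptive priority algorithms* of Borodin et al. [5]. Each variable is described by an *item*. In every round, the algorithm orders all conceivable items, depending on $K$ and on the earlier rounds. It receives the first unprocessed item of the instance and fixes that variable irrevocably. Its computation is unrestricted. Clauses have names and may be repeated.

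We use two input models from Pena and Borodin [15]. In *Model 0*, an item consists of the variable's name and, for each of its occurrences, the sign and the name and weight of the clause. *Model 1* adds the clause lengths.

The greedy algorithm of [4] and the $(1-e^{-1})$-approximation for MCP [9] work in Model 0. Johnson's algorithm works in Model 1 and has ratio $\frac23$ without a budget [8]. Also without a budget, Azar et al. [3] observed that $\frac12$ is optimal for deterministic algorithms in Model 0 if the *adversary* chooses the order. Poloczek [16] proved a bound of about $0.729$ for deterministic adaptive priority algorithms in a model stronger than Model 1.

**Theorem 4.** *Consider deterministic adaptive priority algorithms for* Max-SAT-CC *with clauses of arbitrary length.*

(a) *In Model 0, for every $K\ge1$, none has ratio above $\frac12$, even if it knows the instance up to renaming.*

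(b) *In Model 1, for $K=1$ and with no advance knowledge of the instance size, none has ratio above $\tau=\frac{\sqrt5-1}2$.*

*Proof.* Let $D$ be large and $d\in\{D,D+1\}$. A *hub of degree $d$* is a variable that occurs in $d$ clauses of weight one and is negated in exactly one of them. A *block* $M_d$ consists of $D+1$ such hubs and $d$ clauses. Each clause contains all the hubs, and at least one of them is negated. Thus the all-zero assignment satisfies a block.

(a) Let $d=D+1$. The instance consists of $K$ blocks and $K$ *isolated* hubs, all of whose clauses have length one. Setting just the isolated hubs to one gives weight $K(2d-1)$. In Model 0, all items are equal up to names.

We assign the names during the run. Call the item of a degree-$d$ hub *fresh* if none of its names has been assigned. In each round, present the first item among the fresh items and the unprocessed items of components already named. If it is fresh and is set to one, make it part of a block and name that whole block. If it is fresh and is set to zero, make it an isolated hub.

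Stop when $K$ ones are spent or $K$ isolated hubs are named, and name the rest arbitrarily. Until then, components of both kinds are available. In every round, each unprocessed item of the final instance was a candidate, so the run is legitimate. All isolated hubs end up zero, and the algorithm gains at most $K(d+1)$. Now let $D\to\infty$.

(b) Let $s=\lfloor\tau D\rfloor$. A *leaf* occurs positively in a unit clause of weight $s$ and positively in one clause of weight one. All clauses of weight one now have length $D+1$. The *star* $S_d$ has one hub of degree $d$, and each of its clauses is filled up with $D$ leaves of its own.

Fix a sufficiently large finite supply of names. Take the algorithm's first item among all hubs of degree $D$ or $D+1$ and all leaves. We build an instance from such items around it.

- A hub is set to one. Put it into the block of the disjoint union of $M_d$ and $S_d$. The ratio is at most $\frac{d+1}{2d-1}$.
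- A hub is set to zero, or a leaf is set to one. Put it into a star. The ratio is at most $\frac{s+2}{D-1}$.
- A leaf is set to zero. Take $M_D$, and fill the leaf's long clause with $D$ of the hubs, unnegated. These hubs then have degree $D+1$. The ratio is at most $\frac{D+1}{D+1+s}$.

As $D\to\infty$, these bounds tend to $\frac12$, $\tau$, and $\frac1{1+\tau}=\tau$. □

## 6 Conclusions

We have determined the integrality gap of the standard linear program for Max-2SAT-CC and for MCP at every budget, and for Max-ℓSAT-CC with $\ell\ge3$ at every budget above an absolute constant. We have not tried to optimize this constant. For $\ell\ge3$ and smaller budgets, our examples bound the gap by $\min\{\frac{3K-1}{4K-1},\rho(\ell,K)\}$, and we do not know whether equality always holds. It also remains open whether clause lengths allow a deterministic priority algorithm to beat $\frac12$.
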